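# Tight Oracle Bounds for Douglas-Rachford Splitting, Active-Set and Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting, active-set and interior-point methods all solve a quadratic program through a sequence of linear systems. We ask how many systems are needed when each may be chosen freely from the earlier solutions. The problem is to minimize a quadratic with condition number $\kappa$ over the nonnegative orthant of $\mathbf R^N$. One oracle call minimizes this quadratic plus any convex quadratic over any affine subspace. We show that the optimal dimension-free relative error of deterministic methods after $k$ calls is exactly $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$. Douglas-Rachford splitting attains it with a fixed scalar step-size, and neither parallel calls nor randomization improves the rate. We also show that every deterministic method needs $\Omega(\min\{\sqrt\kappa,\sqrt N\})$ calls for constant accuracy. The better of Douglas-Rachford splitting and the short-step interior-point method is therefore optimal up to a logarithm.

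## I. Introduction

Douglas-Rachford splitting [1] and its dual form, the alternating direction method of multipliers (ADMM), minimize a sum $f+g$ of convex functions by treating one term at a time. Suppose that $f$ is smooth and strongly convex with condition number $\kappa$. Giselsson and Boyd [2] proved that the best parameters then give the linear rate
$$\delta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Giselsson [3] gave an example that attains this rate. Related examples are found in [2], [4].

These examples show that the analysis of a fixed iteration is sharp. They leave open whether the iteration is a good one. The primal example in [3] is an unconstrained quadratic, which a single linear system solves. On a quadratic program, every Douglas-Rachford step already solves a linear system, and much work has gone into choosing these systems better. The step-size or the metric can be updated online [5], [6]. Active-set and semismooth Newton methods guess which constraints bind [7]. Interior-point methods reweight all constraints in each step and need about $\sqrt N$ systems in dimension $N$ [8]. Their relation to splitting is studied in [9]. It is natural to ask whether any such strategy improves on $\delta$ in the worst case.

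Existing lower bounds do not answer this. Those for matrix-vector products [10], [11] concern problems that one linear system solves. Those for proximal oracles or local Newton steps [12], [13] split the problem into several unknown terms that are accessed separately, and the bound for a single second-order oracle in [14] uses an unknown non-quadratic function. Lower bounds for interior-point methods [15]–[17] apply to particular step rules or to methods that stay near a central path.

This paper gives lower bounds for all of these strategies at once. The constraint is $x\ge0$, and it is known to the method. The quadratic $f$ is accessed through an oracle that minimizes $f$ plus any convex quadratic under any linear equality constraints. All other computation is free, and there is no span assumption. We prove three results.

1. In dimension polynomial in $k$, no deterministic method improves on the error $\delta^k$ after $k$ rounds of calls, even by a constant factor (Theorem 1).
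2. Every deterministic method needs $\Omega(\min\{\sqrt\kappa,\sqrt N\})$ calls for constant accuracy (Theorem 2). In particular, the factor $\sqrt N$ of interior-point methods is necessary already for $\kappa=N$.
3. In high dimension, $\delta$ is also the optimal rate for randomized methods (Theorem 3).

The obstruction is a parity mismatch. Reflection in the orthant is the even map $y\mapsto|y|$, while the part of a linear solve that responds to a new direction is odd in that direction. By the Borsuk-Ulam theorem, there is always a direction $\phi$ whose introduction reveals nothing new about how $f$ behaves along $|\phi|$.

We combine this observation with known tools. Resisting oracles that build a chain go back to Nemirovsky, see [10]. Kernel vectors close to coordinate vectors were used in [18]. We take a barrier lemma from spectral sparsification [19], [20], and hide a low-rank matrix in Gaussian noise as in [11].

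## II. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The absolute value $|y|$ of a vector is taken entrywise, and $\mathbf 1$ is the vector of ones. All projections are orthogonal. A *block* is a set of coordinates, and $E_B$ is the projection onto the vectors supported on the block $B$. For a closed proper convex function $h$ and $\gamma>0$, we let
$$\operatorname{prox}_{\gamma h}(z)=\operatorname*{argmin}_x\Big\{h(x)+\tfrac1{2\gamma}\|x-z\|^2\Big\},\qquad R_{\gamma h}=2\operatorname{prox}_{\gamma h}-I.$$

## III. Preliminaries

Fix $0<\sigma<\beta$, and set $\kappa=\beta/\sigma$ and $\gamma=1/\sqrt{\sigma\beta}$. We consider
$$\text{minimize } f(x)+g(x),\qquad f(x)=\tfrac12x^THx+q^Tx,\qquad \sigma I\preceq H\preceq\beta I, \tag{1}$$
where $g$ is the indicator function of $\{x\in\mathbf R^N:x\ge0\}$. The solution is denoted by $x^\star$, and we define
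$$\bar z=x^\star+\gamma\nabla f(x^\star),\qquad \bar y=x^\star-\gamma\nabla f(x^\star).$$
The point $\bar z$ is the Douglas-Rachford fixed-point, to which errors are measured in [2], [3]. Complementarity gives $\|\bar z\|^2=\|x^\star\|^2+\gamma^2\|\nabla f(x^\star)\|^2$.

**Definition 1 (Linear system oracle).** A *call* is a function $h$ that is the sum of a convex quadratic and the indicator function of a nonempty affine subspace. The *answer* is the minimizer $x$ of $f+h$, together with $\nabla f(x)$.

**Definition 2 (Method).** A *deterministic method* knows $N$, $\sigma$, $\beta$ and $g$. Its calls and its output are arbitrary functions of the earlier answers. In a *round* of $m$ calls, all $m$ calls are chosen before any of them is answered. A *randomized method* may also use a random seed, and its calls and output are measurable functions of the seed and the answers.

**Remark 1.** Each of the following costs one call:

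- a gradient of $f$, and in particular $q=\nabla f(0)$;
- a proximal step of $f$ in any metric, diagonal or dense;
- an active-set or semismooth Newton step, where some variables are fixed at zero;
- a primal or primal-dual interior-point Newton step.

Once $q$ is known, $(H+D)^{-1}v$ costs one call for every $D\succeq0$ and every $v$. Each right-hand side counts as a call. The entries of $H$ are available only through the oracle.

**Proposition 1.** *The following statements hold.*

*(i) The relation $R_{\gamma f}(z)=Sz+b$ is a bijection between the functions $f$ in (1) and the pairs $(S,b)$ with $S$ symmetric and $\|S\|\le\delta$.*

*(ii) The point $\bar z$ is the unique solution of*
$$z=|Sz+b|. \tag{2}$$
*Moreover, $\bar y=S\bar z+b$ and $x^\star=(\bar z+\bar y)/2$.*

*(iii) Each call $h$ determines a vector $c$ and a matrix $C$ with $\|C\|\le1$. The answer is in one-to-one correspondence with the pair $(w,Sw+b)$, where $w$ is the unique solution of*
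$$w=C(Sw+b)+c. \tag{3}$$

*Proof.* Direct computation gives $S=(I-\gamma H)(I+\gamma H)^{-1}$ and $b=-\gamma(I+S)q$. The map $t\mapsto(1-t)/(1+t)$ sends $[\kappa^{-1/2},\kappa^{1/2}]$ bijectively onto $[-\delta,\delta]$. This proves (i).

For every $x$ we have $R_{\gamma f}(x+\gamma\nabla f(x))=x-\gamma\nabla f(x)$. A point $x$ minimizes $f+h$ if and only if $-\nabla f(x)\in\partial h(x)$, that is, if and only if
$$R_{\gamma h}(x-\gamma\nabla f(x))=x+\gamma\nabla f(x).$$
Hence $w=x+\gamma\nabla f(x)$ is the unique fixed-point of the contraction $R_{\gamma h}R_{\gamma f}$. Now (ii) follows from $R_{\gamma g}(y)=|y|$. For a call $h$, the map $R_{\gamma h}$ is affine and nonexpansive, which gives (iii). $\square$

From here on, problems are identified with pairs $(S,b)$ and calls with pairs $(C,c)$.

**Proposition 2 (Borsuk-Ulam, [21]).** *Every continuous odd map from the unit sphere of $\mathbf R^{m+2}$ to $\mathbf R^{m+1}$ has a zero.*

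The next result is the upper barrier lemma of [19], in the matrix form of [20]. We include its short proof.

**Lemma 1.** *Let $\omega>0$, $0\preceq A\prec\tau I$ and $\operatorname{tr}(\tau I-A)^{-1}\le1/\omega$. There is a matrix $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le2/\omega$ such that every $Y\succeq0$ with $\operatorname{tr}(\Gamma Y)\le1$ satisfies*
$$A+Y\prec(\tau+\omega)I,\qquad \operatorname{tr}\big((\tau+\omega)I-A-Y\big)^{-1}\le1/\omega .$$

*Proof.* Let $Z=((\tau+\omega)I-A)^{-1}$ and $\zeta=\operatorname{tr}(\tau I-A)^{-1}-\operatorname{tr}Z$. Then $\zeta\ge\omega\operatorname{tr}Z^2$, so $\Gamma=Z^2/\zeta+Z$ has trace at most $2/\omega$. The condition on $Y$ gives $t:=\operatorname{tr}(ZY)<1$ and $\operatorname{tr}(Z^2Y)\le(1-t)\zeta$. The matrix $X=Z^{1/2}YZ^{1/2}$ satisfies $0\preceq X\preceq tI$, which proves the first claim. Further, $(I-X)^{-1}\preceq I+X/(1-t)$. The new trace therefore satisfies
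$$\operatorname{tr}\big(Z^{1/2}(I-X)^{-1}Z^{1/2}\big)\le\operatorname{tr}Z+\zeta\le1/\omega. \qquad\square$$

## IV. Convergence rate bounds

We restate the two known upper bounds in terms of the oracle.

**Proposition 3 ([2]).** *Let $z^0=0$ and $z^{j+1}=R_{\gamma g}R_{\gamma f}z^j$. Each step uses one call, and*
$$\|z^k-\bar z\|\le\delta^k\|\bar z\|,\qquad \|\operatorname{prox}_{\gamma g}(R_{\gamma f}z^{k-1})-x^\star\|\le\delta^k\|\bar z\| .$$

This is Douglas-Rachford splitting with the optimal parameters of [2], also called the Peaceman-Rachford method. Both inequalities are immediate from Proposition 1.

**Proposition 4 ([8]).** *Let $\epsilon\in(0,1/2]$. A deterministic method finds $\hat x$ with $\|\hat x-x^\star\|\le\epsilon\|\bar z\|$ in $O(\sqrt N\log(N\kappa/\epsilon))$ calls.*

*Proof.* One call gives $q$. If $q=0$, then $x^\star=0$. Otherwise, rescale the variables so that $\|q\|=\sigma$. Then $\|x^\star\|\le1$, and $q=\nabla f(x^\star)-Hx^\star$ gives $\|\bar z\|\ge1/(2\kappa)$.

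Let $\psi$ be the logarithmic barrier of $[0,2]^N$. The path-following theorem [8, Ch. 3] applies to convex quadratic $f$. From a point where the Newton decrement of $t_0f+\psi$ is below a small absolute constant, it reaches objective error $O(N/t)$ in $O(\sqrt N\log(t/t_0))$ Newton steps. We have $\nabla\psi(\mathbf 1)=0$, $\nabla^2\psi(\mathbf 1)=2I$ and $\|\nabla f(\mathbf 1)\|\le2\beta\sqrt N$. We may thus start at $\mathbf 1$ with $t_0$ of order $1/(\beta\sqrt N)$. By strong convexity, $t$ of order $N\kappa^2/(\sigma\epsilon^2)$ suffices. Each Newton step is one call. $\square$

## V. Tightness of the bounds

We first describe a resisting oracle. Two ways of making its choices give the two deterministic lower bounds. Randomized methods are treated last.

### A. A resisting oracle

Consider a deterministic method with $k$ rounds of $m$ calls. Fix $n>k$ and $\rho\in(0,\delta]$, and fix $M+n$ disjoint blocks. We extend the method to $n$ rounds with dummy calls, in which $C=0$ and $c$ is the output of the method.

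**Algorithm 1 (Resisting oracle).** Set $W_0=\{0\}$, $S_0=0$ and $b_0=r_0=0$. In round $j=1,\dots,n$, receive the calls $(C_i,c_i)$, $i=1,\dots,m$, and let $K_i=(I-C_iS_{j-1})^{-1}$.

1. Let
$$V_j=W_{j-1}+\operatorname{span}\{r_{j-1},\ K_i(c_i+C_ib_{j-1}),\ K_iC_ir_{j-1}:\ i\le m\}.$$
Let $P_j$ be the projection onto $V_j$, and let $Q_j=I-P_j$.

2. Select an unused block whose projection $E_j$ satisfies $\|P_jE_j\|<1$. Select a subspace $L_j\subseteq\operatorname{ran}E_j$ of dimension $m+2$.

3. Select a unit vector $\phi_j\in L_j$ with
$$\langle Q_j|\phi_j|,\phi_j\rangle=0,\qquad \langle Q_j|\phi_j|,K_iC_iQ_j\phi_j\rangle=0\quad(i\le m). \tag{4}$$

4. Let $\lambda_j=\|Q_j\phi_j\|$ and $\mu_j=\|Q_j|\phi_j|\|$. Set
$$u_j=Q_j\phi_j/\lambda_j,\qquad r_j=Q_j|\phi_j|/\mu_j,\qquad W_j=V_j+\operatorname{span}\{u_j,\ K_iC_iu_j:\ i\le m\},$$
$$S_j=S_{j-1}+\rho\,(u_jr_{j-1}^T+r_{j-1}u_j^T),\qquad b_j=u_1 .$$

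5. Answer the calls according to the problem $(S_j,b_j)$.

The rules for step 2 are given in the next two subsections. At least $M$ blocks are unused in every round. Step 3 is possible by Proposition 2, since the $m+1$ expressions in (4) are continuous and odd in $\phi_j$. The condition $\|P_jE_j\|<1$ ensures that $\lambda_j,\mu_j>0$.

**Proposition 5.** *The vectors $u_1,r_1,\dots,u_n,r_n$ are orthonormal. The vectors $u_l,r_l$ belong to $V_j$ if $l<j$, and are orthogonal to $V_j$ if $l\ge j$. Further, $\dim V_n\le(3m+2)n$. The pair*
$$S=\rho\sum_{j=1}^{n-1}(u_{j+1}r_j^T+r_ju_{j+1}^T),\qquad b=u_1 \tag{5}$$
*is a problem of the form (1). All answers given by Algorithm 1 are correct for this problem, and the output of the method lies in $V_{k+1}$.*

*Proof.* We have $V_j\subseteq W_j\subseteq V_{j+1}$ and $u_j,r_j\in V_{j+1}$. Both $u_j$ and $r_j$ are orthogonal to $V_j$, and (4) gives $r_j\perp W_j$. This proves the first two statements. It also shows, round by round, that $\|S_j\|\le\rho$, so all the inverses $K_i$ exist. Each round adds at most $3m+2$ dimensions.

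Let $w$ solve (3) for the call $(C_i,c_i)$ in round $j$ and the problem $(S_j,b_j)$. Then $S_jw+b_j=S_{j-1}w+b_{j-1}+s$ for some $s\in\operatorname{span}\{u_j,r_{j-1}\}$. Therefore
$$w=K_i(c_i+C_ib_{j-1})+K_iC_is\in W_j .$$
The matrix $S-S_j$ is built from $r_j,u_{j+1},r_{j+1},\dots$, all of which are orthogonal to $W_j$. Hence $Sw=S_jw$, and the answer is correct for (5). Finally, the first dummy call places the output in $V_{k+1}$. $\square$

### B. The linear rate

With large blocks, we can take $\phi_j$ orthogonal to $V_j$. The solution of (5) then has an explicit form.

**Lemma 2.** *Let $\eta\in(0,1)$ and $\theta^2=\eta/(40n^2)$. Suppose that $\rho=\delta$, and that $L_j\perp V_j$ and $\|P_jE_j\|\le\theta$ for all $j$. Then*
$$\bar z=\sum_{j=1}^na_j|u_j|,\qquad \bar y=\sum_{j=1}^n\pm a_ju_j ,$$
*where $a_1=1$, $a_{j+1}=\delta|\langle r_j,\bar z\rangle|$, and*
$$(1-\eta/8)\,\delta^{j-1}\le a_j\le(1-\eta/8)^{-1}\delta^{j-1}. \tag{6}$$
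*Moreover, $\bar z$ is orthogonal to every $u_j$.*

*Proof.* Here $u_j=\phi_j$. These vectors have disjoint supports, and (4) gives $\langle|u_j|,u_j\rangle=0$. Every $z$ in the cone generated by $|u_1|,\dots,|u_n|$ is thus orthogonal to all $u_j$, and
$$Sz+b=u_1+\delta\sum_{j<n}\langle r_j,z\rangle u_{j+1}.$$
The contraction in (2) maps this closed cone into itself, so the cone contains $\bar z$. This proves everything except (6).

If $l<j$, then $|u_l|\in V_l+\operatorname{span}\{r_l\}\subseteq V_j$, so $\langle r_j,|u_l|\rangle=0$. Next, $\langle r_j,|u_j|\rangle=\mu_j\in[1-\theta^2,1]$. If $l>j$, the disjoint supports and $V_j\subseteq V_l$ give
$$\big|\langle r_j,|u_l|\rangle\big|=\big|\langle P_j|u_j|,P_l|u_l|\rangle\big|/\mu_j\le2\theta^2 .$$
Consequently
$$|a_{j+1}-\delta\mu_ja_j|\le2\theta^2\sum_{l>j}a_l. \tag{7}$$

Let $\varepsilon=5n\theta^2=\eta/(8n)$. We show by downward induction on $j$ that
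$$(1-\varepsilon)\delta a_j\le a_{j+1}\le(1+\varepsilon)\delta a_j .$$
Suppose that this holds for all larger indices, which is vacuous for $j=n-1$. Then $a_l\le(1+\varepsilon)^na_{j+1}\le\frac32a_{j+1}$ for $l>j$. The right side of (7) is thus at most $3n\theta^2a_{j+1}$, and
$$\frac{1-\theta^2}{1+3n\theta^2}\,\delta a_j\le a_{j+1}\le\frac{1}{1-3n\theta^2}\,\delta a_j .$$
This completes the induction. Multiplying the inequalities gives (6). $\square$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $k,m\ge1$, $\eta\in(0,1)$ and $N\ge C_0m^2k^4/\eta^5$. For every deterministic method with $k$ rounds of $m$ calls, there is a problem (1) on which its output $v$ satisfies*
$$\|v-\bar z\|\ge(1-\eta)\delta^k\|\bar z\|\qquad\text{and}\qquad\|v-x^\star\|\ge(1-\eta)\delta^k\|x^\star\| .$$

*Proof.* Let $n=\lceil2(k+1)/\eta\rceil$ and $d=(3m+2)n$. Take $\theta$ and $\rho$ as in Lemma 2, and let $M=\lceil d/\theta^2\rceil$. We use blocks of size $d+m+2$, which requires $O(m^2k^4/\eta^5)$ coordinates.

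In round $j$, the numbers $\operatorname{tr}(P_jE_B)$ sum to at most $d$ over the unused blocks. One of these blocks therefore has $\|P_jE_B\|^2\le d/M\le\theta^2$, and we select it. The vectors that are supported on it and orthogonal to $V_j$ form a space of dimension at least $m+2$. We select $L_j$ within this space. Lemma 2 now applies.

By Proposition 5, $v$ is orthogonal to $u_j$ and $r_j$ for $j>k$. Let
$$T=(1-\eta/8)^2\sum_{j=k+1}^{n-1}\delta^{2(j-1)} .$$
Since $|\langle r_j,\bar z\rangle|=a_{j+1}/\delta$, Bessel's inequality and (6) give $\|v-\bar z\|^2\ge T$.

The components of $x^\star=(\bar z+\bar y)/2$ along $r_j$ and $u_j$ have magnitudes $a_{j+1}/(2\delta)$ and $a_j/2$. Hence $\|v-x^\star\|^2\ge T/2$. Also $\|x^\star\|^2=\|\bar z\|^2/2$, because $\bar z$ and $\bar y$ are orthogonal and have the same norm. It remains to compare $T$ with $\|\bar z\|^2$. The sequence $\delta^{2i}$ is decreasing, so
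$$T\ge(1-\eta/8)^2\,\frac{n-k-1}{n}\,\delta^{2k}\sum_{i=0}^{n-1}\delta^{2i}\ge(1-\eta/8)^4(1-\eta/2)\,\delta^{2k}\|\bar z\|^2\ge(1-\eta)^2\delta^{2k}\|\bar z\|^2. \qquad\square$$

Together with Proposition 3, this determines the minimax error.

**Corollary 1.** *Let the infimum range over deterministic methods with $k$ calls and output $\hat z$. Then*
$$\lim_{N\to\infty}\ \inf_{\mathrm{method}}\ \sup_{f:\ \bar z\ne0}\ \frac{\|\hat z-\bar z\|}{\|\bar z\|}=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k .$$

### C. The dependence on the dimension

To reach dimension $O(k^2)$, we use blocks of size three. In this subsection,
$$m=1,\quad L_j=\operatorname{ran}E_j,\quad n=2k,\quad \rho=1-\frac1n,\quad M=10^6n^2,\quad \theta^2=\frac{36n}{M}.$$
In particular, $n\theta^2=3.6\cdot10^{-5}$ and $\theta\le0.006$.

The vector $\phi_j$ is no longer orthogonal to $V_j$, so the chain solves (2) only up to a residual. Define $a_j>0$ by
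$$a_1\lambda_1=1,\qquad a_{j+1}\lambda_{j+1}=\rho\,a_j\mu_j, \tag{8}$$
and let
$$p=\sum_{j=1}^na_jP_j\phi_j,\qquad p'=\sum_{j=1}^na_jP_j|\phi_j| .$$
Let $\Pi$ be the projection onto the span of all $u_j$ and $r_j$. Equation (2) amplifies residuals most in the range of $\Pi$, and the next lemma makes that part of the residual especially small.

**Lemma 3.** *The blocks can be selected so that $a_j\le2$, $a_j\lambda_j\ge1/3$ and $a_j\mu_j\ge1/3$ for all $j$, and*
$$\|p\|+\|p'\|\le4\theta\sqrt n,\qquad \|\Pi p\|+\|\Pi p'\|\le\theta .$$

*Proof.* In each round we specify three nonnegative scores on the unused blocks. There is a block for which each score is at most $3/M$ times its sum over the unused blocks. To see this, normalize each nonzero score to have sum one, add the scores, and take a minimizing block. We select this block.

*First score.* Extend an orthonormal basis successively through $V_1\subseteq V_2\subseteq\cdots$. Let $J_j$ be the $5n\times N$ matrix whose rows are the basis vectors of $V_j$, followed by zero rows. Put
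$$A_j=\sum_{l\le j}J_lE_lJ_l^T,\qquad \omega=6/M,\qquad \tau_j=(5n+j)\omega .$$
The hypotheses of Lemma 1 hold for $(A_0,\tau_0)$. Suppose that they hold for $(A_{j-1},\tau_{j-1})$, and let $\Gamma$ be the resulting matrix. The first score of a block $B$ is $\operatorname{tr}(\Gamma J_jE_BJ_j^T)$. These scores sum to at most $\operatorname{tr}\Gamma\le M/3$. The selected block thus has score at most one, and the hypotheses hold for $(A_j,\tau_j)$.

Since $P_l=J_j^TJ_l$ for $l\le j$ and $\tau_n=\theta^2$, we obtain
$$\sum_{l\le j}P_lE_lP_l\preceq\theta^2I\qquad(j\le n). \tag{9}$$
In particular, $\|P_jE_j\|\le\theta$ and $\lambda_j^2,\mu_j^2\in[1-\theta^2,1]$. We have $(1-\theta^2)^{n/2}\ge0.99$ and $\rho^{n-1}\ge1/e$, so (8) gives the claimed bounds on $a_j$, $a_j\lambda_j$ and $a_j\mu_j$. By (9), the matrix $[P_1E_1,\dots,P_nE_n]$ has norm at most $\theta$. Hence $\|p\|$ and $\|p'\|$ are each at most $2\theta\sqrt n$.

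*Second and third scores.* Let $\Pi_j=\sum_{l<j}(u_lu_l^T+r_lr_l^T)$. Proposition 5 gives $\Pi P_j=\Pi_j$. Define
$$v_j=\sum_{l\le j}a_l\Pi_l\phi_l,\qquad v_j'=\sum_{l\le j}a_l\Pi_l|\phi_l|,\qquad s_j^2=\|v_j\|^2+\|v_j'\|^2 .$$
Then $\Pi p=v_n$ and $\Pi p'=v_n'$. The remaining two scores in round $j$ are
$$\operatorname{tr}(E_B\Pi_j)\qquad\text{and}\qquad\|E_Bv_{j-1}\|^2+\|E_Bv'_{j-1}\|^2 .$$
Both depend only on earlier rounds.

Let $F$ be the projection onto the union of the blocks that are unused before round $j$. For $l<j$ we have $Fu_l=-FP_l\phi_l/\lambda_l$ and $Fr_l=-FP_l|\phi_l|/\mu_l$. Both $\phi_l\phi_l^T$ and $|\phi_l||\phi_l|^T$ are at most $E_l$ in the semidefinite order. Therefore (9) gives
$$F\Pi_jF\preceq\frac{2\theta^2}{1-\theta^2}I\preceq4\theta^2I .$$
This matrix has rank at most $2n$, so the second score sums to at most $8n\theta^2$. The vectors $v_{j-1}$ and $v'_{j-1}$ lie in $\operatorname{ran}\Pi_j$, so the third score sums to at most $4\theta^2s_{j-1}^2$. For the selected block,
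$$
\begin{aligned}
s_j^2&\le s_{j-1}^2+2a_j\big(\|E_jv_{j-1}\|+\|E_jv'_{j-1}\|\big)+2a_j^2\operatorname{tr}(E_j\Pi_j)\\
&\le s_{j-1}^2+\frac{20\,\theta s_{j-1}}{\sqrt M}+\frac{192\,n\theta^2}{M}.
\end{aligned}
$$
Let $s=\max_js_j$ and $t=n\theta/\sqrt M=\theta/1000$. Summing over the rounds gives $s^2\le20ts+192t^2$, so $s\le28t$. Thus $\|\Pi p\|+\|\Pi p'\|\le\sqrt2\,s\le\theta$. $\square$

**Theorem 2.** *Let $1\le k\le\min\{\sqrt\kappa/4,\ \sqrt N/4000\}$. For every deterministic method with $k$ calls, there is a problem (1) in $\mathbf R^N$ on which its output $\hat x$ satisfies*
$$\|\hat x-x^\star\|>\tfrac1{20}\|\bar z\|\ge\tfrac1{20}\|x^\star\| .$$

*Proof.* The bounds on $k$ ensure that $\rho\le\delta$ and $3(M+n)\le N$. Run Algorithm 1 with the blocks of Lemma 3, and let
$$y=\sum_ja_j\phi_j=\sum_ja_j\lambda_ju_j+p,\qquad z=|y|=\sum_ja_j\mu_jr_j+p' .$$
By (5) and (8), the residual $e=y-Sz-b$ equals $p-Sp'$. Since $\Pi S=S=S\Pi$, Lemma 3 gives
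$$\|e\|\le4\theta\sqrt n,\qquad\|\Pi e\|\le\theta .$$

Let $D=\|y-\bar y\|$. Since $\bar z=|\bar y|$, we have $\|z-\bar z\|\le D$. Split the identity $y-\bar y=S(z-\bar z)+e$ along $\operatorname{ran}\Pi$ and its complement. By convexity of the square,
$$D^2\le(\rho D+\|\Pi e\|)^2+\|e\|^2\le\rho D^2+\frac{\|\Pi e\|^2}{1-\rho}+\|e\|^2 .$$
It follows that $D^2\le n^2\|\Pi e\|^2+n\|e\|^2\le17n^2\theta^2$, and hence $D\le\sqrt n/40$.

By Proposition 5, $Q_{k+1}$ annihilates $\hat x$ and the vectors $u_j,r_j$ with $j\le k$. It fixes the other $n$ vectors $u_j,r_j$. Each of these has coefficient at least $1/3$ in $y+z-p-p'$. Moreover, $x^\star$ is within distance $D$ of $(y+z)/2$. Therefore
$$\|\hat x-x^\star\|\ge\|Q_{k+1}x^\star\|\ge\frac{\sqrt n}{6}-2\theta\sqrt n-D\ge\frac{\sqrt n}{8}.$$
Since $\|\bar z\|\le\|z\|+D\le(2+\frac1{40})\sqrt n$, the result follows. $\square$

Combining Theorem 2 with Propositions 3 and 4 gives the following.

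**Corollary 2.** *Let $\epsilon\in(0,1/20]$. Let $k^\star$ be the least number of calls with which a deterministic method guarantees $\|\hat x-x^\star\|\le\epsilon\|\bar z\|$ on (1). There are absolute constants $C_1,C_2>0$ such that*
$$C_1\min\{\sqrt\kappa,\sqrt N\}\le k^\star\le C_2\min\Big\{\sqrt\kappa\log\frac1\epsilon,\ \sqrt N\log\frac{N\kappa}{\epsilon}\Big\}.$$

**Remark 2.** The upper bounds use only gradients and diagonal shifts of $H$. The lower bounds allow dense shifts and arbitrary equality constraints. They assume nothing about barriers, central paths or feasibility of the iterates.

### D. Randomized methods

Against a randomized method, the problem must be fixed in advance. We use a random chain and hide its later links in Gaussian noise. The point $w$ in (3) depends on all of $S$, so the usual conditioning argument for matrix-vector products does not apply. The next lemma replaces it.

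In this subsection there is one call per round. We now let $P_t$ be the projection onto the span of the solutions $w$ of (3) for the first $t$ calls, and $Q_t=I-P_t$. Let $\mathcal S$ be the set of symmetric matrices with $\|S\|<\delta$.

**Lemma 4.** *Fix a measurable deterministic method, a vector $b$, and a symmetric matrix $\Delta$ of rank at most $\ell$. For $S\in\mathcal S$, let $\Phi(S)=S-Q_t\Delta Q_t$, where $Q_t$ comes from running the method on $(S,b)$. Then every measurable $F\ge0$ satisfies*
$$\int_{S\in\mathcal S,\ \Phi(S)\in\mathcal S}F(\Phi(S))\,dS\le\Big(\frac2{1-\delta}\Big)^{\ell t}\int_{\mathcal S}F(S)\,dS .$$

*Proof.* A *cell* of level $i$ is a maximal subset of $\mathcal S$ on which the first $i$ answers agree. The cell of $S$ is the intersection of $\mathcal S$ with the affine space $S+\{X=X^T:X=Q_iXQ_i\}$. On such a cell, $Q=Q_i$ and the next call $(C,c)$ are fixed.

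If the next point $w$ has $Qw=0$ for one matrix in the cell, then the answer is the same throughout the cell. Otherwise, let $T_i(S)$ be the restriction of $Q(I-SC)^{-1}Q$ to $\operatorname{ran}Q$. If $y=(I-SC)^{-1}x$, then $\|y-x\|\le\|y\|$, so $\langle x,y\rangle\ge\|x\|^2/2$. Hence
$$\|T_i(S)^{-1}\|\le2,\qquad\|T_i(S)\|\le1/(1-\delta). \tag{10}$$
Let $S,S'$ be in the cell, with next points $w,w'$. Equation (3) gives
$$Q(S'w'-Sw)=T_i(S)(S'-S)w' .$$
The level sets of the smooth map $S\mapsto QSw$ are therefore the cells of level $i+1$, and its derivative is the surjection $X\mapsto T_i(S)XQw$. Its Jacobian is $|\det T_i(S)|$ times a positive factor that depends only on $Qw$. This factor is constant on each level set.

Apply the coarea formula for $i=0,\dots,t-1$. It represents Lebesgue measure on $\mathcal S$ as a mixture of measures on the cells of level $t$. Each has density $\prod_i|\det T_i(S)|^{-1}$ with respect to Lebesgue measure on its cell, where the factors with $Qw=0$ are omitted.

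On each such cell, $\Phi$ is a translation parallel to the cell by a matrix of rank at most $\ell$. If $\Phi(S)\in\mathcal S$, then $T_i(S)^{-1}T_i(\Phi(S))$ differs from the identity by rank at most $\ell$. By (10), its determinant has magnitude at most $(2/(1-\delta))^\ell$. The claimed inequality thus holds on every cell, and we integrate over the cells. $\square$

**Theorem 3.** *Let $k\ge1$ and $\eta\in(0,1)$. There is a dimension $N$ in which the following holds. For every randomized method with $k$ calls, there is a problem (1) on which its output $\hat z$ satisfies*
$$\|\hat z-\bar z\|\ge(1-\eta)\,\delta^{k+1}\|\bar z\|$$
*with probability at least $1-\eta$.*

*Proof.* Fix $n>k+2$, $\pi\in(0,1)$, and $\rho,\nu>0$ with $\rho+3\nu<\delta$. Use $n$ blocks of size $M$, let $N=nM$, and let $M\to\infty$. We write $O_P$ and $o_P$ for orders in probability, with constants that may depend on the fixed parameters. A quantity is called *small* if its norm is $O_P(N^{-1/2})$.

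We construct a random problem. For every sequence of measurable deterministic methods, we show that with probability tending to one it has the form (1) and satisfies the claimed inequality. The convergence is then uniform over methods, and averaging over the seed proves the theorem.

*The problem.* Let $\xi_j$ be supported on block $j$. Its entries there equal $1$ and $-1$ with probability $\pi/2$ each, and are zero otherwise. All entries are independent. With $\mathbf 1_j$ the indicator vector of block $j$, put
$$u_j=\frac{\xi_j}{\sqrt{\pi M}},\qquad r_j=\frac{|\xi_j|-\pi\mathbf 1_j}{\sqrt{\pi(1-\pi)M}} .$$
On their blocks, the entries of these vectors are centered and uncorrelated, have variance $1/M$, and are $O(M^{-1/2})$. Let $v,v'$ be two different vectors from this list. For a fixed vector $x$ and a fixed matrix $A$, expanding the squares gives
$$\mathbf E\langle x,v\rangle^2\le\|x\|^2/M,\qquad \mathbf E\langle v,Av'\rangle^2=O(\|A\|^2/M). \tag{11}$$
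The list is also orthonormal up to small errors. Define
$$\Delta_t=\rho\sum_{j=t+1}^{n-1}(u_{j+1}r_j^T+r_ju_{j+1}^T)=U_t\Lambda_tU_t^T,$$
where $U_t$ has columns $r_{t+1},u_{t+2},\dots,r_{n-1},u_n$ and $\|\Lambda_t\|=\rho$. Let $G$ be an independent symmetric matrix with density proportional to $\exp(-N\|G\|_F^2/4)$. It is standard that $\|G\|\to2$ in probability. The problem is
$$S=\nu G+\Delta_0,\qquad b=u_1 .$$
With probability tending to one, $S\in\mathcal S$. This remains true if any links are deleted from $\Delta_0$ and a small matrix is added. We disregard the complementary events.

We prove by induction on $t\le k$ that
$$P_tU_t\ \text{ and }\ P_tSU_t\ \text{ are small.} \tag{12}$$
For $t=0$ we have $P_0=0$. Assume (12) for some $t$, and write $P=P_t$ and $Q=Q_t$.

*The later links are hidden.* Let $S^0=S-\Delta_t$ and $S^-=S-Q\Delta_tQ$. The matrix $S^-$ gives the same first $t$ answers as $S$. The matrix $S^0$ depends only on $G$ and $\xi_1,\dots,\xi_{t+1}$. Their difference is
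$$X=S^--S^0=P\Delta_t+\Delta_tP-P\Delta_tP .$$
It has bounded rank, so (12) gives $\|X\|_F^2=O_P(1/N)$. Further,
$$\nu PGU_t=PSU_t-P\Delta_tU_t-P(\Delta_0-\Delta_t)U_t$$
is small, by (12) and near-orthogonality. Hence
$$|\operatorname{tr}(GX)|=O\big(\|PGU_t\|\,\|PU_t\|+\|G\|\,\|PU_t\|^2\big)=O_P(1/N).$$
Let $\psi$ be the conditional density of $S^0$ given $\xi=(\xi_1,\dots,\xi_n)$. Then
$$\log\frac{\psi(S^0)}{\psi(S^-)}=\frac{N}{4\nu^2}\big(2\nu\operatorname{tr}(GX)+\|X\|_F^2\big)=O_P(1).$$

Let $\Omega_L$ be the event that $S,S^-\in\mathcal S$ and $\psi(S^0)\le L\psi(S^-)$. Its probability is asymptotically as close to one as we wish if $L$ is large. Given $\xi$, the density of $S$ is $\psi(S-\Delta_t)$. For a measurable set $\mathcal A$, apply Lemma 4 conditionally on $\xi$, with $F$ equal to $\psi$ times the indicator of $(\cdot,\xi)\in\mathcal A$. This gives
$$\Pr\big[(S^-,\xi)\in\mathcal A,\ \Omega_L\big]\le L\Big(\frac2{1-\delta}\Big)^{2nt}\Pr\big[(S^0,\xi)\in\mathcal A\big].$$
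Bounds in probability therefore transfer from $(S^0,\xi)$ to $(S^-,\xi)$. By (11), we obtain the following rule.

> $(\ast)$ Let $x$ and $A$ be functions of $(S^-,\xi_1,\dots,\xi_{t+1})$ with norm $O_P(1)$. Then $\langle x,v\rangle$ and $\langle v,Av'\rangle$ are small for different $v,v'\in\{u_j,r_j:j\ge t+2\}$.

The projection $Q$, the vector $r_{t+1}$, and the next call or the output are all functions of these data.

*The next call.* Let $t<k$. Let $w$ and $w^-$ solve (3) for the next call $(C,c)$, with $S$ and $S^-$ respectively. Then
$$w-w^-=(I-CS^-)^{-1}CQ\Delta_tQw=(I-CS)^{-1}CQ\Delta_tQw^- .$$
Thus $\|Qw\|$ and $\|Qw^-\|$ are within a constant factor of each other. If they vanish, then $P_{t+1}=P$ and (12) holds for $t+1$. Otherwise, put
$$x=\frac{Qw}{\|Qw^-\|},\qquad x^-=\frac{Qw^-}{\|Qw^-\|},\qquad K=Q(I-CS^-)^{-1}CQ .$$
With $U=U_{t+1}$ and $\Lambda=\Lambda_{t+1}$, we have
$$x=x^-+K\Delta_tx,\qquad \Delta_tx=\rho\langle r_{t+1},x\rangle u_{t+2}+\rho\langle u_{t+2},x\rangle r_{t+1}+U\Lambda U^Tx. \tag{13}$$
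By $(\ast)$, the vectors $U^Tx^-$, $U^TKu_{t+2}$ and $U^TKr_{t+1}$ are small. Hence $(I-U^TKU\Lambda)U^Tx$ is small.

Define $K'$ like $K$, but with $S^-$ replaced by $S^-+Q\Delta_{t+1}Q$. Up to a small error, this matrix is $S$ with one link deleted. It therefore lies in $\mathcal S$, and $\|K'\|\le1/(1-\delta)$. The resolvent identity $K'-K=K'U\Lambda U^TK$ gives
$$(I-U^TKU\Lambda)^{-1}=I+U^TK'U\Lambda .$$
It follows that $U^Tx$ is small. Next,
$$Sx=S^-x^-+(S^-K+Q)\Delta_tx .$$
Substituting the second identity in (13) and using $(\ast)$ shows that $U^TSx$ is small. Finally, $P_{t+1}=P+xx^T/\|x\|^2$, where $\|x\|$ is bounded away from zero. This proves (12) for $t+1$.

*The error.* Let $\rho_1=\rho\sqrt{1-\pi}$ and $z=\sum_j\rho_1^{j-1}|u_j|$. We have $\langle r_j,|u_j|\rangle\to\sqrt{1-\pi}$ and $\langle u_j,|u_j|\rangle\to0$ in probability. Hence $z$ solves (2) up to a residual of norm at most $3\nu\|z\|+o_P(1)$, and
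$$\|z-\bar z\|\le\frac{3\nu}{1-\delta}\|z\|+o_P(1).$$
If $\|\hat z\|>2\|\bar z\|$, the claimed inequality is trivial. Otherwise, $(\ast)$ with $t=k$ shows that $\langle\hat z,r_j\rangle$ is small for $j\ge k+2$. Therefore
$$\|\hat z-z\|^2\ge(1-\pi)\sum_{j=k+2}^n\rho_1^{2(j-1)}-o_P(1)\ge(1-\pi)\Big(1-\frac{k+1}n\Big)\rho_1^{2(k+1)}\|z\|^2-o_P(1).$$
The result follows by taking $n$ large, $\pi$ small and $\rho$ close to $\delta$, and then $\nu$ sufficiently small. $\square$

**Remark 3.** Theorem 3 determines the dimension-free rate, but it gives no polynomial bound on $N$. We do not know whether the $\sqrt N$ bound of Theorem 2 holds for randomized methods.

## VI. Conclusion

The rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ was known to be tight for Douglas-Rachford splitting. We have shown that, for quadratic programs with sign constraints, it is the optimal dimension-free rate of all methods that access the objective through linear systems. For deterministic methods at a fixed small accuracy, the number of systems needed in dimension $N$ is $\min\{\sqrt\kappa,\sqrt N\}$ up to a logarithmic factor.
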